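# The Optimal Sample Complexity of Learning Influence Networks from Sets of Adoptions

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

**Abstract.** We determine how many products must be observed to learn an influence network when the data show who adopted each product, but not when or in what order. In the unit-rate model of Dahleh, Tsitsiklis, and Zoumpoulis (2014), $\Theta(\Delta^3\log n/\log\Delta)$ sets are necessary and sufficient to learn a symmetric network with $n$ agents and degrees at most $\Delta$, for every $2\le\Delta\le n-1$. In particular, maximum likelihood learns every symmetric network from $O(n^3)$ sets. The earlier guarantee was $O(n^6)$ sets, for deciding on one edge of an otherwise complete graph. We show that this decision takes $\Theta(n^3/\log n)$ sets, which proves a conjecture of those authors, and $\Theta(n^2/\log n)$ sequences. A polynomial-time counting algorithm comes within a factor $\log\Delta$ of the optimal number of sets.

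**Keywords:** Network inference, influence, unordered data, sample complexity, minimax rates

## 1 Introduction

A survey lists the households that own an appliance, a round of blood tests lists the residents who have been infected, and a biopsy lists the mutations that a tumor carries. Each record is one snapshot of a process in which earlier events made later ones more likely. It contains neither the order of the events nor the age of the process. We ask how many such snapshots are needed to recover the network of influences.

**Motivation.** Whether order is worth recording depends on how many unordered records replace one ordered record. Dahleh, Tsitsiklis, and Zoumpoulis (2014), henceforth DTZ, answer this question for a star whose influence rates are zero or infinite, where the factor can be of order $n$. With finite rates and an arbitrary topology, no observation certifies an edge. Two agents may appear together because they are linked, because others influence both, or because the snapshot was taken late.

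**Background and related literature.** For finite rates, DTZ study the test between the complete graph and the complete graph with one edge removed. They prove that $O(n^2)$ sequences or $O(n^6)$ sets suffice, give no lower bound for sets, and conjecture that $O(n^2)$ sets are too few. Dahleh, Tsitsiklis, and Zoumpoulis (2015) compare the data modes through the Kullback–Leibler divergence in binary tests.

The same pair of graphs appears in Abrahao, Chierichetti, Kleinberg, and Panconesi (2013). For timed cascades with a single source, they prove a lower bound of $\Omega(n^2/\log^2 n)$. Their analysis shows that the missing edge perturbs an ordering by roughly the reciprocal of the rank of its later endpoint. We use this observation as well.

Amin, Heidari, and Kearns (2014) and Hoffmann and Caramanis (2019) learn from unordered infections in seeded independent cascade models. The former give exact algorithms for trees, and the latter use co-infection counts for trees and graphs of bounded degree. Those models have neither continuing spontaneous adoption nor a hidden observation time. Gotovos, Burkholz, Quackenbush, and Jegelka (2021) observe a chain with multiplicative rates at a hidden exponential time, and show that additional independent items can serve as a clock. We adapt their idea to agents who all interact. We also use the method of building an estimator from pairwise tests, due to Le Cam (1973) and Birgé (1983). We know of no earlier matching bounds for learning general networks from sets in the DTZ model.

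**Overview.** Section 2 gives the model. Section 3 settles the one-edge test in all three data modes. Section 4 contains the main result, Proposition 2, on learning an entire network from sets. It also treats efficient estimation and directed networks. Proofs are in the Appendix.

## 2 The Model

Let $V=\{1,\dots,n\}$ be the agents. Put $a_{uv}=1$ if $u$ influences $v$, and $a_{uv}=0$ otherwise, with $a_{vv}=0$. As in Section 4 of DTZ, the idiosyncratic rates, the nonzero influence rates, and the horizon rate are equal. We choose the unit of time so that they equal one.

When $S$ is the set of adopters, an agent $v\notin S$ adopts at rate
$$y_v(S)=1+\sum_{u\in S}a_{uv}.$$
Let $S_t$ be this process, started from $\emptyset$ and never stopped. The horizon $T$ is an independent exponential variable of mean one. Products are i.i.d. Learning with *sets* means observing $S_T$ for each product. *Sequences* also reveal the order of the adoptions up to $T$, and *times* reveal when they occurred. We write $P_G$ for the law of $S_T$ in the network $G$.

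The process can be built from independent exponential clocks of mean one. Each agent has a clock that starts at time zero. Each directed edge has a clock that starts when its tail adopts. An agent adopts as soon as her own clock or that of an incoming edge rings.

Put $R(S)=1+\sum_{v\notin S}y_v(S)$. The observed sequence is $(v_1,\dots,v_k)$ with probability
$$\frac{\prod_{l=1}^k y_{v_l}(J_{l-1})}{\prod_{l=0}^kR(J_l)},\qquad J_l=\{v_1,\dots,v_l\}.\tag{1}$$
In particular, if $d_i$ is the out-degree of $i$, then
$$p_i:=P_G(\{i\})=\frac1{(n+1)(n+d_i)},\qquad P_G(\{i,j\})=\frac{(1+a_{ij})p_i+(1+a_{ji})p_j}{n-1+d_i+d_j-a_{ij}-a_{ji}}.\tag{2}$$

A network is *symmetric* if $a_{uv}=a_{vu}$ for all $u,v$. Let $\mathcal G(n,\Delta)$ be the class of symmetric networks with all degrees at most $\Delta$. An estimator *learns* a class if, for every member, it returns that member with probability at least $2/3$.

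## 3 Theoretical Guarantees for Learning One Edge of the Complete Graph

### 3.1 Learning with Sets, Sequences, and Times

**Proposition 1.** *To decide between the complete graph and the complete graph without a given directed edge $(i,j)$, the necessary and sufficient number of products is $\Theta(n^3/\log n)$ with sets, and $\Theta(n^2/\log n)$ with sequences or times.*

**Table 1.** Number of products for the one-edge test.

| | Sets | Sequences | Times |
|---|---|---|---|
| DTZ | $O(n^6)$ | $O(n^2)$ | $O(n^2)$ |
| Proposition 1 | $\Theta(n^3/\log n)$ | $\Theta(n^2/\log n)$ | $\Theta(n^2/\log n)$ |

### 3.2 Discussion

The conjecture of DTZ holds, and in this test one sequence is worth $\Theta(n)$ sets. For small $k$, the sets of size $k$ that contain $i$ and $j$ have total probability of order $k/n^3$. The edge changes their probabilities by a relative amount of order $1/k$. Size $k$ therefore supplies information of order $1/(kn^3)$, and summing over $k$ produces the logarithm.

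Proposition 1 also corrects the lower bound of $\Omega(n^2)$ that DTZ argue for sequences. Their calculation concerns the case in which $j$ adopts last, whereas early adoptions of $j$ are more informative.

## 4 Theoretical Guarantees for Learning All Edges of General Networks

### 4.1 Learning with Sets

The following is our main result.

**Proposition 2.** *For all $2\le\Delta\le n-1$, the necessary and sufficient number of products for learning $\mathcal G(n,\Delta)$ with sets is*
$$\Theta\!\left(\frac{\Delta^3\log n}{\log\Delta}\right),$$
*with absolute implied constants. The upper bound holds with error probability at most $1/n$. The lower bound holds even if the horizon of every product is revealed. For the class of all symmetric networks the answer is $\Theta(n^3)$, and maximum likelihood attains it.*

The estimator compares networks two at a time. If every agent has nearly the same neighbors in both, it compares their likelihoods. Otherwise, it estimates each horizon from the size of the observed set, and counts weighted joint adoptions of one agent with a group of her disputed neighbors.

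### 4.2 A Counting Algorithm and Directed Networks

At the cost of a factor $\log\Delta$, it is enough to count how often two agents occur together in small sets. This extends the choice of events in Propositions 3 and 4 of DTZ.

**Proposition 3.** *Let $n\ge20$, and consider directed networks with all in-degrees and out-degrees at most $\Delta$. In polynomial time and with error probability at most $1/n$, one can recover all sums $a_{ij}+a_{ji}$ from $O(\Delta^3\log n)$ sets, and all entries $a_{ij}$ from $O(\Delta^2\log n)$ sequences. No number of sets suffices to recover the entries $a_{ij}$ in general.*

### 4.3 Discussion

Learning an arbitrary symmetric network from sets costs only a factor of order $\log n$ more than the one-edge test. On $\mathcal G(n,\Delta)$, recording the order saves a factor of at least order $\Delta/\log\Delta$, while recording the horizon saves at most a constant factor. The last part of Proposition 3 shows that symmetry cannot be dropped from Proposition 2. A related insensitivity to direction is known for expected adoption curves on circles; see Fibich, Levin, and Yakir (2019).

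## 5 Conclusion

We have found the sample complexity of learning symmetric networks from sets, up to constants, for every size and degree bound. Our optimal estimator searches over all networks, and we do not know whether a polynomial-time algorithm attains the same rate. Unequal influence rates and other horizon rates also remain to be studied.

## Bibliography

Abrahao, B., F. Chierichetti, R. Kleinberg, and A. Panconesi (2013), "Trace complexity of network inference." In *Proceedings of KDD*, 491–499.

Amin, K., H. Heidari, and M. Kearns (2014), "Learning from contagion (without timestamps)." In *Proceedings of ICML*, 1845–1853.

Birgé, L. (1983), "Approximation dans les espaces métriques et théorie de l'estimation." *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 181–237.

Dahleh, M. A., J. N. Tsitsiklis, and S. I. Zoumpoulis (2014), "The value of temporally richer data for learning of influence networks." Working paper, MIT.

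Dahleh, M. A., J. N. Tsitsiklis, and S. I. Zoumpoulis (2015), "The value of temporal data for learning of influence networks: A characterization via Kullback–Leibler divergence." In *Proceedings of the IEEE Conference on Decision and Control*.

Fibich, G., T. Levin, and O. Yakir (2019), "Boundary effects in the discrete Bass model." *SIAM Journal on Applied Mathematics*, 79. arXiv:1801.03030.

Gotovos, A., R. Burkholz, J. Quackenbush, and S. Jegelka (2021), "Scaling up continuous-time Markov chains helps resolve underspecification." arXiv:2107.02911.

Harris, T. E. (1960), "A lower bound for the critical probability in a certain percolation process." *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.

Hoffmann, J. and C. Caramanis (2019), "Learning graphs from noisy epidemic cascades." arXiv:1903.02650.

Le Cam, L. (1973), "Convergence of estimates under dimensionality restrictions." *Annals of Statistics*, 1, 38–53.

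Massart, P. (1990), "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality." *Annals of Probability*, 18, 1269–1283.

## Appendix

The letters $c,C$ denote positive absolute constants that may change from line to line. Put $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the following standard facts, in which $N$ is the number of i.i.d. samples.

- *Testing.* Under $P$, the likelihood of $Q$ is at least that of $P$ with probability at most $e^{-Nh^2(P,Q)/2}$. Deciding between $P$ and $Q$ requires $N\,\mathrm{KL}(Q\|P)\ge c$. Also $\mathrm{KL}\le\chi^2$.
- *Fano.* Learning a class of $m$ laws $Q_e$ requires $N\max_e\mathrm{KL}(Q_e\|Q)\ge\frac23\log m-\log2$ for every reference law $Q$.
- *Bernstein.* For variables in $[0,b]$ with second moment at most $\sigma^2$, the sample mean errs by more than $t$ with probability at most $2e^{-Nt^2/(2\sigma^2+bt)}$.
- *DKW* (Massart, 1990). The empirical distribution function errs somewhere by more than $t$ with probability at most $2e^{-2Nt^2}$.
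- *Harris* (1960). An increasing and a decreasing event of independent real variables are nonpositively correlated.

Write $X_v$ for the indicator that $v$ has adopted, and $X_J=\prod_{v\in J}X_v$.

**Lemma 1.** *If all in-degrees are at most $\Delta$ and $|J|=r$, then $\mathbb P(J\subseteq S_t)\le r!\,\big((e^{\Delta t}-1)/\Delta\big)^r$.*

*Proof.* Let $f_r(t)$ be the maximum of the left side over $|J|=r$, with $f_0=1$. Then
$$\frac d{dt}\mathbb EX_J\le\sum_{v\in J}\mathbb E[X_{J\setminus v}\,y_v]\le r(rf_{r-1}+\Delta f_r).$$
The stated bounds solve the corresponding system of equalities. Integrate, and apply Gronwall's inequality and induction on $r$. □

### Proof of Proposition 1

In the complete graph on $d$ agents, the order of adoption is uniform. It is independent of the holding times, which are independent exponentials with rates $\rho_k=(k+1)(d-k)\ge d$ for $0\le k<d$. Partial fractions give
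$$\sum_k1/\rho_k\le2(1+\log d)/d.\tag{3}$$

**Lemma 2.** *Let $d\ge8$. Remove one or both directed edges between $i$ and $j$ from the complete graph on $d$ agents. The KL divergence of the resulting law from the original one is $O(d^{-2}\log d)$ for the whole trajectory, and $O(d^{-3}\log d)$ for $(T,S_T)$.*

*Proof.* All expectations refer to the complete graph. Let $r$ be the rank of the later of $i,j$, and let $g$ be the time between their adoptions. The likelihood ratio of the trajectory on $[0,t]$ is
$$\Lambda_t=e^{g_t}(1-I_t/r).$$
Here $g_t\le g$ is the time up to $t$ during which a removed edge leads from an adopter to a nonadopter. The indicator $I_t$ equals one if both agents have adopted and the edge from the earlier to the later was removed. Hence
$$|\Lambda_t-1|\le(e^g-1)+\mathbf 1\{i,j\in S_t\}/r.\tag{4}$$

Put $k'=\min(k,d-k)$. The holding time with rate $\rho_k$ is part of $g$ with probability at most $2k'/d$, and $\rho_k\ge k'd/2$. Minkowski's inequality gives
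$$\|g\|_4\le C\sum_{k=1}^{d-1}\frac{(k'/d)^{1/4}}{k'd}\le\frac Cd.$$
By (3), $\mathbb Ee^{4g}\le\prod_k(1-4/\rho_k)^{-1}\le C$. Cauchy–Schwarz now gives $\mathbb E(e^g-1)^2\le\mathbb E[g^2e^{2g}]\le C/d^2$. Also $\mathbb P(r=k)=(k-1)/\binom d2$, so $\mathbb Er^{-2}\le Cd^{-2}\log d$. The first claim follows from (4) with $t=\infty$.

For the second claim, put $Y_t=\mathbb E[\Lambda_t-1\mid S_t]$. The $\chi^2$ divergence between the two laws of $S_t$ is $\mathbb EY_t^2$. Given that $S_t$ is a particular $k$-set containing $i,j$, its order is uniform. The conditional mean of $1/r$ is therefore
$$\binom k2^{-1}\sum_{l=2}^k\frac{l-1}{l}\le\frac2k.$$
Given only $|S_t|=k$, the set contains $i,j$ with probability at most $k^2/d^2$. Thus (4) gives $\mathbb EY_t^2\le C/d^2$ for every $t$.

Let $t_0=20(\log d)/d$. For $t\ge t_0$, an exponential moment bound and (3) give
$$\mathbb P(|S_t|<d)\le e^{-dt/2}\prod_k\Big(1-\frac d{2\rho_k}\Big)^{-1}\le e^2d^{-8}.$$
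The variable $Y_t$ has mean zero and is constant on $\{|S_t|=d\}$. Its fourth moment is bounded, by (4). Two applications of Cauchy–Schwarz yield
$$\mathbb EY_t^2\le\frac{\mathbb E[Y_t^2;\,|S_t|<d]}{\mathbb P(|S_t|=d)}\le Cd^{-4}\qquad(t\ge t_0).$$
The divergence for $(T,S_T)$ is thus at most $\int_0^\infty e^{-t}\,\mathbb EY_t^2\,dt\le Ct_0d^{-2}+Cd^{-4}$. □

Lemma 2 with $d=n$ gives all the lower bounds in Proposition 1.

For the upper bounds, let $n$ be large. By (1) and (3), a sequence containing $i,j$ has likelihood ratio at most
$$(1-\mathbf 1\{i\text{ precedes }j\}/r)\,e^{2(1+\log n)/n}.\tag{5}$$
In the complete graph, everyone adopts before the horizon with probability at least $1/2$, again by (3). Given its length, the observed sequence is uniform.

Fix $2\le k\le\sqrt n$. The sequences in which $j$ has rank $k$ and follows $i$ have total probability at least $ck/n^2$. Their likelihood ratios are at most $1-1/(2k)$. For sequences, therefore,
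$$h^2\ge c\sum_{2\le k\le\sqrt n}\frac1{kn^2}\ge\frac{c\log n}{n^2}.$$

The observed set has size $k$ with probability at least $1/(2(\rho_k+1))$. So the $k$-sets containing $i,j$ have total probability at least $ck/n^3$. Average (5) over the orders of such a set. Since $\sum_{l=2}^k\frac{l-1}{k(k-1)l}\ge\frac1{2k}$, its likelihood ratio is at most $1-1/(4k)$. Summing over $k$ gives $h^2\ge cn^{-3}\log n$ for sets. The likelihood ratio test gives the upper bounds. □

### Proof of Proposition 2

#### Step 1. The lower bound

Suppose $\Delta\ge7$. Let $G_0$ consist of $\lfloor n/(\Delta+1)\rfloor$ disjoint cliques of size $\Delta+1$, with the remaining agents isolated. It has at least $n\Delta/4\ge n$ undirected edges. Consider the networks obtained by deleting one of them.

Given $T$, the components evolve independently. By Lemma 2, each resulting law of $(T,S_T)$ has divergence $O(\Delta^{-3}\log\Delta)$ from that of $G_0$. Fano's inequality gives the lower bound.

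If $\Delta\le6$, the class contains at least $\lfloor n/2\rfloor!$ matchings. Take the reference law under which the set is uniform and independent of $T$. Every divergence is at most $n\log2$, so Fano's inequality gives $\Omega(\log n)$.

#### Step 2. Comparisons by likelihood

In this step we also allow $\Delta=n$. For $G,H\in\mathcal G(n,\Delta)$, let $\Gamma$ be the set of unordered pairs on which they differ, and let $\delta_v$ be the degree of $v$ in $\Gamma$. Define
$$\bar\delta=\frac{2|\Gamma|}n,\qquad\delta_{ij}=\delta_i+\delta_j+\bar\delta,\qquad W(\Gamma)=\sum_{ij\in\Gamma}\log\frac{9n}{\delta_{ij}}.$$
Call $G,H$ *close* if $\max_v\delta_v\le c_1\Delta^3/n^2$. The absolute constant $c_1\in(0,1)$ is fixed in the next proof.

**Lemma 3.** *If $G,H$ are close, or if $\Delta=n$, then $h^2(P_G,P_H)\ge cW(\Gamma)/\Delta^3$.*

*Proof.* Let $c_0=10^{-5}$. For $ij\in\Gamma$, define $K=K_{ij}$ by $K^3=c_0\Delta^2/(n\delta_{ij})$. We first prove the following statement.

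> $(*)$ If $K\ge e^2$, the sets that contain $ij$ and no other pair of $\Gamma$ contribute at least $c\Delta^{-3}\log K$ to $h^2$.

Since $h^2$ is symmetric, we may assume that $ij$ is absent from $G$. Note that $K\le K^3\le c_0\Delta$. Put $y=y_i+y_j$, computed in $G$. Let $\mathcal S$ consist of the sets in $(*)$ that satisfy
$$|S|+1\le\frac{11nK}\Delta,\qquad\sum_{v\in S}\delta_v\le\frac{10nK\delta_{ij}}\Delta,\qquad y(S)\le20K.$$

*The contribution of one set.* Fix $S\in\mathcal S$ and an ordering of $S$, and compare (1) under $G$ and $H$. Only one factor in the numerator changes. It is the rate $z$ at which the later of $i,j$ adopts, which becomes $z+1$. We have $1\le z\le y(S)$.

For $J\subseteq S$, we have $R^H(J)\ge n/2$ and $|R^G(J)-R^H(J)|\le\sum_{v\in S}\delta_v$. Therefore
$$\prod_l\frac{R^G(J_l)}{R^H(J_l)}\ge1-\frac{220nK^2\delta_{ij}}{\Delta^2}=1-\frac{220c_0}K\ge1-\frac1{4y(S)}.$$
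Define $Q(S)=\mathbb E_G[1/z;\,S_T=S]$, so that $P_G(S)/y(S)\le Q(S)\le P_G(S)$. Summing over orderings gives
$$P_H(S)\ge\Big(1-\frac1{4y(S)}\Big)\big(P_G(S)+Q(S)\big)\ge P_G(S)+\frac{Q(S)}2.$$
Consequently,
$$\Big(\sqrt{P_H(S)}-\sqrt{P_G(S)}\Big)^2\ge\frac{Q(S)^2}{20P_G(S)}\ge\frac{Q(S)}{20y(S)}.\tag{6}$$

*The sum over sets.* Let $S^\circ_t$ be the process on $G$ with $i,j$ deleted, built from the same clocks. Put $\tau=(\log K)/\Delta$ and $\mathcal E=\{S^\circ_\tau\cup\{i,j\}\in\mathcal S\}$.

By Lemma 1, the means of $|S^\circ_\tau|$, $\sum_{v\in S^\circ_\tau}\delta_v$, and $y(S^\circ_\tau)$ are at most $nK/\Delta$, $nK\bar\delta/\Delta$, and $2K$. By Markov's inequality, each of the three inequalities defining $\mathcal S$ fails with probability at most $1/10$. A second pair of $\Gamma$ occurs with probability at most
$$(\delta_i+\delta_j)K/\Delta+2|\Gamma|K^2/\Delta^2\le n\delta_{ij}K^2/\Delta^2\le c_0.$$
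Thus $\mathbb P(\mathcal E)\ge1/2$.

Let $\sigma_i$ be the first time at which the clock of $i$, or of an edge from $S^\circ$ into $i$, rings. Define $\sigma_j$ likewise. Given the path $S^\circ$, these times are independent, with hazard rates $y_i(S^\circ_t)$ and $y_j(S^\circ_t)$. On $\mathcal E$, their joint density at $(s,s')\in[0,\tau]^2$ is at least
$$e^{-20K\tau}y_i(S^\circ_s)\,y_j(S^\circ_{s'})\ge\tfrac12\,y_i(S^\circ_s)\,y_j(S^\circ_{s'}).$$
Independently, with probability at least $e^{-2}$, all clocks on edges leaving $i$ or $j$ exceed $1/\Delta$.

Suppose that this happens, that $\mathcal E$ holds, that $T\in[1/\Delta,\tau]$, and that $\sigma_i,\sigma_j\in[T-1/\Delta,T]$. Up to time $T$, the full process is then $S^\circ$ with $i,j$ added at times $\sigma_i,\sigma_j$. In particular, $S_T\in\mathcal S$ and $y(S_T)=y(S_T^\circ)$.

The factor $1/z$ in $Q$ cancels the hazard rate of the later agent in the density. The hazard rate of the earlier agent is at least its value at time $T-1/\Delta$. Integrating over both orders gives
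$$\sum_{S\in\mathcal S}\frac{Q(S)}{y(S)}\ge\frac c{\Delta^2}\,\mathbb E\left[\mathbf 1_{\mathcal E}\int_{1/\Delta}^\tau\frac{y(S^\circ_{t-1/\Delta})}{y(S^\circ_t)}\,dt\right].$$
The integral of the logarithm of this integrand telescopes. On $\mathcal E$ it is at least $-\log(20K)/\Delta$. The interval has length $(\log K-1)/\Delta$, so the average logarithm is at least $-5$. By Jensen's inequality, the integral is at least $e^{-5}(\log K-1)/\Delta$. Together with (6), this proves $(*)$.

*Close networks.* The families in $(*)$ are disjoint for different pairs, so their contributions add. If $G,H$ are close, then
$$K_{ij}^9=c_0^3\,\frac n{\delta_{ij}}\Big(\frac{\Delta^3}{n^2\delta_{ij}}\Big)^2\ge\frac{c_0^3}{9c_1^2}\,\frac n{\delta_{ij}}\ge e^{18}\,\frac{9n}{\delta_{ij}},$$
where the last inequality fixes $c_1$. Thus $(*)$ applies to every pair of $\Gamma$ and proves the lemma.

*The case $\Delta=n$.* Now $\log(9n/\delta_{ij})=3\log K_{ij}+\log(9/c_0)$. In view of $(*)$, it suffices to prove $h^2\ge c|\Gamma|/n^3$. We use (2).

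If the degrees of $i$ in $G$ and $H$ differ by more than $n/20$, the singleton $\{i\}$ contributes at least $c/n^2$. This covers all the pairs of $\Gamma$ at $i$. If neither endpoint of $ij\in\Gamma$ is of this kind, the two probabilities of $\{i,j\}$ differ by a factor of at least $2/(1.05\cdot1.2)>3/2$. Both are at least $c/n^3$, so this set contributes at least $c/n^3$. □

**Lemma 4.** *Summing over all nonempty sets $\Gamma$ of pairs, $\sum_\Gamma e^{-28W(\Gamma)}\le1/(10n)$.*

*Proof.* Since $\delta_{ij}\le3n$, we have $W\ge|\Gamma|$. Assign each pair to an endpoint of larger degree in $\Gamma$, breaking ties by index. Let $m_v$ pairs be assigned to $v$. Each of them has $\delta_{ij}\le b_v:=2\delta_v+\bar\delta$. Therefore
$$\sum_vm_v\log\frac{en}{m_v}\le W+\sum_vm_v\log\frac{b_v}{m_v}\le W+\sum_vb_v=W+6|\Gamma|\le7W.$$
The assigned sets determine $\Gamma$. Also $\binom nm\le(en/m)^m$ and $(en/m)^m\ge en$ for $1\le m\le n$. The sum is thus at most
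$$\Big(1+\sum_{m=1}^n\binom nm(en/m)^{-4m}\Big)^n-1\le\big(1+n(en)^{-3}\big)^n-1\le\frac1{10n}.\qquad\square$$

By the two lemmas and a union bound, $C\Delta^3$ products give the true network a strictly larger likelihood than every other network close to it. This fails with probability at most $1/(10n)$. Taking $\Delta=n$ shows in the same way that maximum likelihood learns all symmetric networks from $Cn^3$ sets.

Let $M_0$ be a large absolute constant. If $n\le M_0^2\Delta$, the last statement proves the upper bound. Otherwise, replace $\Delta$ by $\max(\Delta,M_0)$, which changes the claimed bound by a constant factor. From now on we may assume
$$M:=\min(\Delta,n/\Delta)\ge M_0.$$

#### Step 3. The early phase of adoption

Measure time by $x=\Delta t$, and let a dot denote $d/dx$. Put $\kappa=\alpha\log M$, where $0<\alpha\le1/4$. Call a quantity *negligible* if its absolute value is at most $Ce^{C\kappa}M^{-c}$, with $c,C$ independent of $\alpha$, the network, the agents, and the time considered. Write $f\approx g$ if $f-g$ is negligible. Only finitely many such bounds occur below. We fix $\alpha$ so small that all of them tend to zero as $M\to\infty$. They can then be made as small as needed by the choice of $M_0$.

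Let $B=(a_{ij}/\Delta)$. This matrix is symmetric and nonnegative, with row sums at most one. Define vectors $u,D$ and a symmetric matrix $\pi$, all zero at $x=0$, by
$$\dot u=\mathbf 1+Bu,\qquad\dot D=u,\qquad\dot\pi_{ij}=(1+a_{ij})(u_i+u_j)+(B\pi+\pi B)_{ij}.$$
Define $\nu$ by
$$\pi_{ij}=u_iu_j+a_{ij}(D_i+D_j)+\nu_{ij}.\tag{7}$$
The three terms represent coincidence, direct influence, and indirect influence. A superscript identifies the network when necessary.

**Lemma 5.** *The following hold for all $x\ge0$.*

*(a) We have $1\le\dot u_i\le e^x$, $D_i\ge x^2/2$, and $\pi_{ij}\le2u_iu_j$. If $x\ge1/8$, then $u_i\le17D_i$.*

*(b) The function $\nu_{ij}$ is nonnegative and nondecreasing, $\nu_{ij}\le x^3e^{2x}$, and $\sum_j\nu_{ij}\le\Delta x^3e^{2x}$.*

*(c) If $G,H\in\mathcal G(n,\Delta)$ have $\max_v\delta_v=\varepsilon\Delta$, then $|\nu^G_{ij}-\nu^H_{ij}|\le C\varepsilon e^{3x}$.*

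*Proof.* (a) The identity $\dot u=e^{Bx}\mathbf 1$ gives the first two bounds, and also $\ddot u\le\dot u$. Integrating twice gives $u_i\le x+D_i\le(1+2/x)D_i$. The matrix $uu^\top$ solves the equation for $\pi$ with the forcing term replaced by $u_i+u_j$. The solution is monotone in the forcing term, so $uu^\top\le\pi\le2uu^\top$ entrywise.

(b) The matrix $\gamma=\pi-uu^\top\ge0$ satisfies
$$\dot\gamma=F+B\gamma+\gamma B,\qquad F_{ij}=a_{ij}(u_i+u_j)\le2xe^xa_{ij}.$$
Let $\|\cdot\|$ be the largest absolute row sum. Multiplication by $B$ on either side increases neither this norm nor the largest absolute entry. Hence $\gamma_{ij}\le x^2e^{2x}$ and $\|\gamma\|\le\Delta x^2e^{2x}$. Now integrate $\dot\nu=B\gamma+\gamma B$.

(c) Put $E=B^G-B^H$, so that $\|E\|=\varepsilon$. Subtracting the equations for $u$ gives $|u_i^G-u_i^H|\le\varepsilon xe^x$. Thus $\|F^G-F^H\|\le2\varepsilon\Delta e^{2x}$. The symmetric matrix $\omega=\gamma^G-\gamma^H$ satisfies
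$$\dot\omega=F^G-F^H+E\gamma^G+\gamma^GE+B^H\omega+\omega B^H,$$
so $\|\omega\|\le C\varepsilon\Delta e^{3x}$. Finally, $\dot\nu^G-\dot\nu^H$ is $E\gamma^G+B^H\omega$ plus its transpose. Each entry of $E\gamma^G+B^H\omega$ has absolute value at most $\varepsilon x^2e^{2x}+\|\omega\|/\Delta$. Integration gives the claim. □

Put $Z(x)=\Delta|S_{x/\Delta}|/n$ and $\bar u=n^{-1}\sum_vu_v$.

**Lemma 6.** *For $x\le2\kappa$, $i\ne j$, and $|J|\le3$,*
$$\Delta\,\mathbb EX_i\approx u_i,\qquad\Delta^2\,\mathbb E[X_iX_j]\approx\pi_{ij},\qquad\Delta^{|J|}\,\mathbb E[X_J(Z-\bar u)^2]\le Ce^{C\kappa}/M.$$

*Proof.* Expand the powers of $y_v$ and apply Lemma 1. Each new index has at most $\Delta$ possible values and contributes a factor $O(e^{2\kappa}/\Delta)$. Hence
$$\mathbb E[X_Iy_v^q]\le Ce^{C\kappa}\Delta^{-|I|}\qquad(|I|\le4,\ q\le2).\tag{8}$$
On the present time scale, $v$ adopts at rate $(1-X_v)y_v/\Delta$. Thus $\mu_i=\Delta\mathbb EX_i$ satisfies $\dot\mu_i=1+(B\mu)_i-\mathbb E[X_iy_i]$. The last term is negligible by (8), and Gronwall's inequality gives the first claim.

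In the same way, $\mu_{ij}=\Delta^2\mathbb E[X_iX_j]$ satisfies
$$\dot\mu_{ij}=(1+a_{ij})(\mu_i+\mu_j)+\sum_{v\ne j}B_{iv}\mu_{vj}+\sum_{v\ne i}B_{jv}\mu_{iv}-\Delta\mathbb E[X_iX_j(y_i+y_j)].$$
The last term is negligible. So is the term $B_{ij}(\pi_{ii}+\pi_{jj})$ in the equation for $\pi_{ij}$. Gronwall's inequality for $\max_{i\ne j}|\mu_{ij}-\pi_{ij}|$ gives the second claim.

For the third claim, consider vectors $b$ with $\max_v|b_v|\le1/n$. Multiplication by $B$ preserves this class. Put
$$\xi_b=\sum_vb_v(\Delta X_v-u_v),\qquad\zeta_b=\sum_vb_vX_vy_v,\qquad f(x)=\sup_{b,\ |J|\le3}\Delta^{|J|}\mathbb E[X_J\xi_b^2].$$
The drift of $\xi_b$ is $\xi_{Bb}-\zeta_b$, and its jump when $v$ adopts is $\Delta b_v$. Therefore
$$\frac d{dx}\mathbb E[X_J\xi_b^2]\le\mathbb E\Big[X_J\Big(2\xi_b(\xi_{Bb}-\zeta_b)+\Delta\sum_vb_v^2y_v\Big)\Big]+\frac2\Delta\sum_{v\in J}\mathbb E\big[X_{J\setminus v}\,y_v(\xi_b^2+\Delta^2b_v^2)\big].$$
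We use three estimates:

- $2\xi_b(\xi_{Bb}-\zeta_b)\le2\xi_b^2+\xi_{Bb}^2+\zeta_b^2$, and $\zeta_b^2\le n^{-1}\sum_vX_vy_v^2$.
- Expanding $y_v$ gives $\mathbb E[X_{J\setminus v}y_v\xi_b^2]\le4f\Delta^{1-|J|}$ for $v\in J$.
- By (8), the terms with $\zeta_b^2$ or $b_v^2$ total at most $Ce^{C\kappa}\Delta^{-|J|}(1/\Delta+\Delta/n)$.

It follows that $f(x)\le\int_0^x(Cf+Ce^{C\kappa}/M)$. Apply Gronwall's inequality and take $b=\mathbf 1/n$. □

#### Step 4. Estimating the horizon

Put $L=\log n/\log\Delta\ge1$. Take three independent batches of $N=\lceil C_*\Delta^3L\rceil$ products, where the absolute constant $C_*$ is chosen last. For a further product, let $\hat x$ be $\Delta$ times the fraction of sets in the first batch whose size is at most $|S_T|$. This is our estimate of $\theta=\Delta T$.

**Lemma 7.** *With probability at least $1-1/(4n)$, the first batch is such that, for all $|J|\le3$ and $0\le a\le\kappa$,*
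$$\Delta^{|J|+1}\,\mathbb P(J\subseteq S_T,\ \hat x\le a)\approx\int_0^a\Delta^{|J|}\,\mathbb EX_J(x)\,dx.\tag{9}$$

*Proof.* The density of $\theta$ is $\Delta^{-1}e^{-x/\Delta}$. By Lemma 1, relation (9) holds with $\theta$ in place of $\hat x$, for $a\le\kappa+1$. We next prove it on this range for $\tilde x=\bar u^{-1}(Z(\theta))$.

Let $\eta=M^{-1/4}$. Since $\bar u$ has slope at least one, the events $\{\tilde x\le a\}$ and $\{\theta\le a\}$ can differ only if one of the following holds:

1. $|\theta-a|\le\eta$;
2. $\theta\le2\kappa$ and $|Z(\theta)-\bar u(\theta)|>\eta$;
3. $\theta>2\kappa$ and $Z(\theta)\le\bar u(\kappa+1)$.

Intersect each event with $\{J\subseteq S_T\}$ and multiply its probability by $\Delta^{|J|+1}$. The first result is negligible by Lemma 1. The second is negligible by Lemma 6 and Chebyshev's inequality.

For the third, Lemma 6 shows that $q=\mathbb P(Z(2\kappa)\le\bar u(\kappa+1))$ is negligible. The process started from any set dominates the process started from $\emptyset$. By the Markov property, $\mathbb P(Z(x)\le\bar u(\kappa+1))\le q^{\lfloor x/(2\kappa)\rfloor}$. This event is increasing in the clocks, while $\{X_J(x)=1\}$ is decreasing. Harris's inequality and Lemma 1 therefore bound the third result by
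$$\int_{2\kappa}^\infty6e^{3x}q^{\lfloor x/(2\kappa)\rfloor}dx\le12\kappa e^{6\kappa}\sum_{k\ge1}(e^{6\kappa}q)^k,$$
which is negligible. This proves (9) for $\tilde x$.

The case $J=\emptyset$ says that $\Delta\mathbb P(\tilde x\le a)\approx a$ on $[0,\kappa+1]$. By DKW, the empirical distribution function of the set size is within $\Delta^{-5/4}$ of the true one, except with probability $2e^{-2C_*L\sqrt\Delta}\le1/(4n)$.

Now $\tilde x$ is a strictly increasing function of the set size. Hence, for a negligible $\eta'$, we have $|\hat x-\tilde x|\le\eta'$ when $\tilde x\le\kappa+1$, and $\hat x\ge\kappa+1-\eta'$ otherwise. For $a\le\kappa$ it follows that
$$\{\tilde x\le a-\eta'\}\subseteq\{\hat x\le a\}\subseteq\{\tilde x\le a+\eta'\}.$$
This gives (9), because its integrand is at most $6e^{3x}$. □

#### Step 5. The estimator

Let $G$ be the true network, and condition on a first batch that satisfies Lemma 7.

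*Candidates.* Let $\hat D_v(a)$ be $\Delta^2$ times the frequency of $\{v\in S_T,\hat x\le a\}$ in the second batch. For $a\le\kappa$ there are $O(n^2)$ distinct events of this form, each of probability at most $Ce^\kappa/\Delta^2$. By Bernstein's inequality, all their frequencies are accurate to within $\Delta^{-9/4}$, except with probability
$$Cn^2\exp(-cC_*L\sqrt\Delta\,e^{-\kappa})\le1/(4n).$$
Here we used $e^\kappa\le\Delta^{1/4}$. Condition on this accuracy as well. Lemmas 6 and 7 give $|\hat D_v-D^G_v|\le\eta_0$ on $[0,\kappa]$ for all $v$, where $\eta_0$ is a negligible bound depending only on $M$.

Call $H\in\mathcal G(n,\Delta)$ a *candidate* if $D^H$ satisfies the same inequalities. Thus $G$ is a candidate. Any two candidates satisfy
$$u^H_v\approx u^{H'}_v\quad\text{on }[0,\kappa].\tag{10}$$
To see this, take difference quotients of $D_v^H-D_v^{H'}$ with step $\sqrt{\eta_0}$. The second derivative of this function is bounded by $e^\kappa$.

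On $(1/8,\kappa]$, define $w_{ij}=1/(\hat D_i+\hat D_j)$. By Lemma 5(a), this nonincreasing function is at most $65$, and $w_{ij}(D^H_i+D^H_j)\approx1$ for every candidate $H$.

*Probes.* Let $\ell_*=\lfloor4\kappa\rfloor$. Let $\beta\ge1$ be a large constant, chosen after $\alpha$. For integers $1\le\ell\le\ell_*$, put $s_\ell=\lceil\Delta e^{-\beta\ell}\rceil$. Define $\mathcal N_H(i,\ell_*)=V\setminus\{i\}$ and, for $\ell<\ell_*$,
$$\mathcal N_H(i,\ell)=\big\{j\ne i:\ a^H_{ij}=1\ \text{ or }\ \nu^H_{ij}\big((\ell+1)/4\big)\ge1/32\big\}.$$
By Lemma 5(b), the latter set has at most $C\Delta e^\ell$ elements.

A *probe for $H$* is a triple $(i,\ell,U)$ with $U\subseteq\mathcal N_H(i,\ell)$ and $|U|=s_\ell$. Its statistic, evaluated on an observed set, is
$$\Phi=\mathbf 1\{1/8<\hat x\le\ell/4\}\,X_i\max_{j\in U}X_jw_{ij}(\hat x).$$
Let $\bar\Phi$ be the average of $\Phi$ over the third batch. The value that $H$ predicts is
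$$\Psi_H=\Delta^{-3}\sum_{j\in U}\int_{1/8}^{\ell/4}w_{ij}\pi^H_{ij}\,dx.$$

**Lemma 8.** *With probability at least $1-1/(4n)$, every probe for $G$ satisfies $|\bar\Phi-\Psi_G|\le s_\ell\ell/(100\Delta^3)$.*

*Proof.* Fix a probe and write $s=s_\ell$. The functions $w_{ij}$ and $w_{ij}^2$ are bounded, and their superlevel sets in $(1/8,\ell/4]$ are intervals. Integrating (9) over the levels and applying Lemma 6 gives, for $q=1,2$,
$$\Delta^3\,\mathbb E\big[X_iX_jw_{ij}(\hat x)^q;\ 1/8<\hat x\le\ell/4\big]\approx\int_{1/8}^{\ell/4}w_{ij}^q\pi^G_{ij}\,dx.\tag{11}$$

Replacing the maximum in $\Phi$ by a sum adds at most $65$ for each pair $\{j,j'\}\subseteq U$ with $i,j,j'\in S_T$ and $\hat x\le\ell/4$. By (9) and Lemma 1, the mean of this excess is at most
$$Cs(s-1)e^\ell\Delta^{-4}\le Cse^{(1-\beta)\ell}\Delta^{-3}.$$
For large $\beta$ and $M_0$, relation (11) thus gives $|\mathbb E\Phi-\Psi_G|\le s\ell/(200\Delta^3)$.

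By Lemma 5(a), $w_{ij}^2\pi^G_{ij}\le C$. So (11) also gives $\mathbb E\Phi^2\le Cs\ell/\Delta^3$. By Bernstein's inequality, the probe fails with probability at most $2e^{-cC_*Ls\ell}$.

We now count probes, treating $\alpha,\beta$ as fixed constants. For a given $i$, there are at most $(e|\mathcal N_G(i,\ell)|/s)^s$ choices of $U$.

- If $\ell<\ell_*$, this number is at most $e^{Cs\ell}$.
- If $\ell=\ell_*$, it is at most $e^{CLs\ell}$, because $\log(n/\Delta)\le L\log M\le CL\ell_*$.

Moreover, either $s\ge\sqrt\Delta$ or $\ell\ge(\log\Delta)/(2\beta)$. In both cases $\log n=L\log\Delta\le2\beta Ls\ell$. Including the choice of $i$, there are therefore at most $e^{CLs\ell}$ probes for each $\ell$. For large $C_*$, their total failure probability is at most $n^{-3}$. Sum over $\ell\le\ell_*\le\log n$. □

**Lemma 9.** *If two candidates $H,H'$ are not close, some triple is a probe for both and satisfies $|\Psi_H-\Psi_{H'}|\ge s_\ell\ell/(20\Delta^3)$.*

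*Proof.* Choose $i$ with $\delta_i=m:=\max_v\delta_v$. Then $m\ge c_1\Delta/M^2$. If $M=n/\Delta$, this holds because the networks are not close. If $M=\Delta$, it holds because $m\ge1$.

Name the networks so that at least $m/2$ agents $j$ are neighbors of $i$ in $H'$ but not in $H$. Define the *level* of such a $j$ as the largest $\ell\le\ell_*$ for which
$$\nu^H_{ij}(x)-\nu^{H'}_{ij}(x)\le x^2/2\qquad\text{on }[0,\ell/4].\tag{12}$$
By Lemma 5(b), every level is at least one. Some level $\ell$ is shared by at least $m2^{-\ell-1}$ of these agents. All of them belong to $\mathcal N_{H'}(i,\ell)$.

Suppose $\ell<\ell_*$. For each of these agents, the left side of (12) exceeds $1/32$ at some $x\le(\ell+1)/4$. Lemma 5(b) puts the agent in $\mathcal N_H(i,\ell)$, and Lemma 5(c) gives $m\ge c\Delta e^{-\ell}$.

Suppose $\ell=\ell_*$. Membership in $\mathcal N_H(i,\ell)$ is then automatic, and $m\ge c_1\Delta/M^2\ge c_1\Delta e^{-(\ell+1)/(2\alpha)}$.

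In either case $m2^{-\ell-1}\ge\Delta e^{-\beta\ell}$ when $\beta$ is large. We can therefore choose $s_\ell$ of these agents to form $U$. For $j\in U$ and $x\in(1/8,\ell/4]$, relations (7) and (10) give
$$\pi^{H'}_{ij}-\pi^H_{ij}\approx D_i^{H'}+D_j^{H'}-(\nu^H_{ij}-\nu^{H'}_{ij}).$$
By (12) and Lemma 5(a), the right side is at least $(D_i^{H'}+D_j^{H'})/2$. Thus $w_{ij}(\pi^{H'}_{ij}-\pi^H_{ij})\ge2/5$ on an interval of length at least $\ell/8$. Integrate and sum over $U$. □

The estimator now compares every two candidates on the third batch. If they are close, the one with the larger likelihood wins. Otherwise, it takes a probe given by Lemma 9, and the candidate whose prediction is nearer to $\bar\Phi$ wins. It returns a candidate that wins all its comparisons, if there is one.

By Step 2, $G$ wins against all close candidates, except with probability $1/(10n)$. On the event of Lemma 8, it wins against all other candidates. The total error probability is at most $3/(4n)+1/(10n)<1/n$, and the number of products is $3N=O(\Delta^3\log n/\log\Delta)$. □

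### Proof of Proposition 3

Fix a small absolute constant $\varepsilon>0$, and put $k=\lfloor\varepsilon n/\Delta\rfloor$.

*The case $k\ge2$.* For $|S|\le k$, we have $R(S)=(1+O(\varepsilon))n$. Let $J_l$ be the first $l$ adopters of the unstopped process. For $l\le k$, the next adopter is $v\notin J_l$ with probability $(1+O(\varepsilon))y_v(J_l)/n$.

Put $q_r(l)=\max_{|J|=r}\mathbb P(J\subseteq J_l)$. As in Lemma 1,
$$q_r(l+1)\le q_r(l)+\frac{2r}n\big(rq_{r-1}(l)+\Delta q_r(l)\big).$$
Since $\Delta k/n\le\varepsilon$, this gives $q_r(l)=O((l/n)^r)$ for $r=1,2$ and $l\le k$. At step $l$ we therefore have $\mathbb E[(1-X_i)y_i]=1+O(\varepsilon)$. Summing over steps gives $\mathbb P(i\in J_l)=(1+O(\varepsilon))l/n$. Furthermore,
$$\mathbb E[X_i(1-X_j)y_j]=(1+a_{ij})\mathbb P(i\in J_l)+O(\Delta q_2(l)).$$
So the probability that $i\in J_l$ and $j$ adopts next is $(1+a_{ij}+O(\varepsilon))l/n^2$.

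Given the whole order, $|S_T|=l$ has probability $(1+O(\varepsilon))/n$ for each $l\le k$. Summing over steps once more gives
$$\mathbb P(i,j\text{ are observed in this order, with ranks at most }k)=(1+a_{ij}+O(\varepsilon))\binom k2n^{-2},$$
$$\mathbb P(i,j\in S_T,\ |S_T|\le k)=(2+a_{ij}+a_{ji}+O(\varepsilon))\binom{k+1}3n^{-3}.$$
These probabilities have orders $\Delta^{-2}$ and $\Delta^{-3}$. By Bernstein's inequality and a union bound, the stated numbers of products estimate all of them to relative error $\varepsilon$. Rounding recovers $a_{ij}$ and $a_{ij}+a_{ji}$, respectively.

*The case $k<2$.* Now $n=O(\Delta)$. The observed sequence starts with $i,j$ with probability $(1+a_{ij})p_i$, and $p_i$ has order $n^{-2}$. The ratio of the two frequencies recovers $a_{ij}$ from $O(n^2\log n)$ sequences.

For sets, (2) shows that
$$\frac{(n-1+d_i+d_j)\,P_G(\{i,j\})}{p_i+p_j}$$
equals $1$, lies in $[4/3,9/5]$, or is at least $2$, according as $a_{ij}+a_{ji}$ is $0$, $1$, or $2$. Here we used $n\ge20$ and $1/2\le p_i/p_j\le2$. Since $n+d_i=1/((n+1)p_i)$, all these ratios can be estimated to relative error $O(\varepsilon)$ from $O(n^3\log n)$ sets.

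*Directions.* Consider a directed triangle, with all other agents isolated. Rotation acts transitively on the subsets of the triangle of any given size. The law of $S_T$ is therefore invariant under every permutation of these three agents. A transposition reverses the triangle, so the two orientations give the same law. □
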